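# Minimax Rates for Model Parallel Proximal Stochastic Gradient Methods in Partially Asynchronous Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Large models are often split into $M$ blocks and trained by workers that push stale stochastic gradients, one block at a time. For nonconvex nonsmooth problems, Zhu and Niu (2018) stated the rate $\sigma\sqrt{\Delta ML/(NK)}$ after $K$ pushes of constant minibatch size $N$, for delays $T=O(K^{1/4})$. Here $L$ is the global smoothness constant, $\sigma^2$ the variance and $\Delta$ the initial gap. We show that their stationarity metric needs a correction, and we determine the optimal rate after this correction. If $\Lambda\le ML$ is the sum of the block smoothness constants, the minimax rate over all randomized algorithms is
$$\Theta\Big(\sigma\sqrt{\frac{\Delta\Lambda}{NK}}+\frac{\Delta(\Lambda+T\min\{L,\Lambda\})}{K}\Big).$$
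The leading term is smaller by a factor of up to $\sqrt M$, and linear speedup extends exactly to delays of order $\sqrt K$. Under blockwise variance bounds, the original update rule attains this leading term if it stays on each selected block for many consecutive steps. In contrast, no algorithm that draws a new uniformly random block for each push can beat $\sigma\sqrt{\Delta M\min\{L,\Lambda\}/(NK)}$ for large $K$.

## 1 Introduction

Regularized learning with a model split into blocks leads to the problem
$$\min_{x=(x_1,\dots,x_M)\in\mathbb R^d}\ \Psi(x):=f(x)+\sum_{j=1}^M h_j(x_j),\tag{1}$$
where $f$ is a smooth, possibly nonconvex, expected loss and each $h_j$ is a convex penalty or constraint.

In a parameter server system, a worker reads a possibly outdated model, averages $N$ stochastic gradients for one block, and pushes the result. The AsyB-ProxSGD algorithm of Zhu and Niu (2018) draws the block of each push independently and uniformly, and applies a proximal step at once. Their main theorem and its corollary state that the average squared gradient mapping is
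$$O\Big(\sigma\sqrt{\frac{\Delta ML}{NK}}\Big)\quad\text{when the delay bound is }T=O(K^{1/4}).\tag{2}$$

The bound (2) charges every block the global constant $L$, although the constant $L_j$ of a block can be $M$ times smaller. Serial methods with large minibatches avoid this charge (Dang and Lan, 2015; Lei and Shanbhag, 2020). We ask what is achievable with stale, inconsistent reads and a fixed minibatch size.

The gradient mapping in (2) is evaluated at the algorithm's vanishing step size, and in that form the claim is false (Proposition 1). We evaluate it at the fixed block step sizes $1/L_j$. Write $\Lambda=\sum_jL_j$ and $L_*=\min\{L,\Lambda\}$. Our contributions are the following.

1. **The optimal rate.** A buffered algorithm attains $O\big(\sigma\sqrt{\Delta\Lambda/(NK)}+\Delta(\Lambda+TL_*)/K\big)$. If block $j$ has variance at most $\sigma_j^2$, then $\sigma\sqrt\Lambda$ improves to $\sum_j\sigma_j\sqrt{L_j}$. We prove matching lower bounds for every term.
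2. **The original update with a different block order.** Under blockwise variance bounds, the update of AsyB-ProxSGD attains the leading term $\sigma\sqrt{\Delta\Lambda/(NK)}$ for $T=O(\sqrt K)$. It needs no buffer and discards no gradient. Only the block order and the step sizes change.
3. **A barrier for independent block selection.** With a new uniformly random block for each push, every algorithm has error $\Omega\big(\sigma\sqrt{\Delta ML_*/(NK)}\big)$ for large $K$, even without delays. This costs up to a factor $M$ in samples, and the cause is the nonsmooth term.

## 2 Preliminaries

Norms are Euclidean, $\nabla_j$ is the gradient with respect to block $j$, and $h=\sum_jh_j$.

### 2.1 Stochastic Optimization Problems

Each $h_j$ is proper, closed and convex. The initial point $x^1$ satisfies $\Psi(x^1)-\inf\Psi\le\Delta$, where $0<\Delta<\infty$. The function $f$ is accessed through an estimator $G(x;\xi)$ with blocks $G_j(x;\xi)$.

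**Assumption 1 (Lipschitz gradient).** The gradient $\nabla f$ is $L$-Lipschitz. With the other blocks fixed, $\nabla_jf$ is $L_j$-Lipschitz in $x_j$, where $0<L_j\le L$.

**Assumption 2 (Unbiased gradient).** For all $x$, $\mathbb E\,G(x;\xi)=\nabla f(x)$.

**Assumption 3 (Bounded variance).** One of the following holds for all $x$.

- *Total form:* $\mathbb E\|G(x;\xi)-\nabla f(x)\|^2\le\sigma^2$. We then set $\nu=\sigma\sqrt\Lambda$.
- *Blockwise form:* $\mathbb E\|G_j(x;\xi)-\nabla_jf(x)\|^2\le\sigma_j^2$ for each $j$. We then set $\sigma^2=\sum_j\sigma_j^2$ and $\nu=\sum_j\sigma_j\sqrt{L_j}\le\sigma\sqrt\Lambda$.

Zhu and Niu (2018) use the total form and $L_j=L_{\max}$ for all $j$.

### 2.2 Proximal Gradient Descent

Let $\operatorname{prox}_{\eta\varphi}(w)=\arg\min_y\{\varphi(y)+\|y-w\|^2/(2\eta)\}$. The gradient mapping of block $j$ is
$$P_j(x,\eta)=\frac1\eta\Big(x_j-\operatorname{prox}_{\eta h_j}\big(x_j-\eta\nabla_jf(x)\big)\Big).$$
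A point is critical for (1) exactly when all these vectors vanish.

### 2.3 Parallel Stochastic Optimization

We describe algorithms from the global perspective, in which one iteration is one push. At iteration $k$ the algorithm names a block $j_k$ and receives
$$\hat G^k=\frac1N\sum_{i=1}^NG_{j_k}(\hat x^k;\xi_{k,i}),\qquad \hat x^k=\big(x_1^{k-d_{k,1}},\dots,x_M^{k-d_{k,M}}\big).\tag{3}$$
Here $x^k$ is the model on the servers, and $x^k=x^1$ for $k<1$. Blocks may have different delays, so $\hat x^k$ need not be a past model. Every push counts toward $K$, including a discarded one.

## 3 Buffered and Persistent Block Proximal Stochastic Gradient

Both of our algorithms concentrate the pushes on a few blocks for a while. The first works in stages. It buffers gradients for a random set of blocks and synchronizes once per stage.

> **Algorithm 1 (Buffered).** Parameters: integers $B_1,\dots,B_M\ge1$. Repeat the following stage, where $z$ is the current model.
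>
> 1. Put each block $j$ in a set $\mathcal S$ independently with probability $L_j/L$. If $\mathcal S=\emptyset$, end the stage without using an iteration.
> 2. Discard the next $T$ pushes.
> 3. For each $j\in\mathcal S$, receive $B_j$ pushes for block $j$ and let $\bar G_j$ be their average.
> 4. After the last push, set $x_j\leftarrow\operatorname{prox}_{h_j/(2L_j)}\big(z_j-\bar G_j/(2L_j)\big)$ for all $j\in\mathcal S$.

The second keeps the update of AsyB-ProxSGD, so each push causes one immediate proximal step. For a run length $B\ge1$, define
$$p_j=\frac{L_j}{2\Lambda}+\frac1{2M},\qquad A=\Lambda+L\sqrt{\frac{MT}{B}}+\frac{LT}{B},\qquad\alpha=\frac1{200A},$$
$$\gamma_j=\frac\alpha{p_j},\qquad\theta_t=\frac{2(B-t)}{B(B+1)}.$$

> **Algorithm 2 (Persistent).** For runs $r=1,\dots,R$:
>
> 1. Let $z^r$ be the current model, and draw a block $J_r=j$ with probability $p_j$.
> 2. For $t=0,\dots,B-1$ and $k=(r-1)B+t+1$, take $j_k=j$ and $\eta_t=\gamma_j\theta_t$. Set $x_j^{k+1}=\operatorname{prox}_{\eta_th_j}(x_j^k-\eta_t\hat G^k)$ and leave the other blocks unchanged.

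## 4 Convergence Analysis

### 4.1 Assumptions and Metrics

**Assumption 4 (Bounded delay).** For all $k$ and $j$, $0\le d_{k,j}\le T$.

**Assumption 5 (Independence).** The samples of iteration $k$ are i.i.d. and independent of the history up to and including $(j_k,\hat x^k)$. Each block draw in Algorithms 1 and 2 uses fresh randomness.

We first explain why the metric cannot use the algorithm's own step size.

**Proposition 1.** There is an instance with $M=N=1$ and $T=0$ on which AsyB-ProxSGD, with any constant step $\eta\le1$, satisfies $\mathbb E\|P_1(x^k,\eta)\|^2\ge1/2$ for all $k$.

*Proof.* Let $f(x)=x$, let $h$ be the indicator of $[0,\infty)$, and let $x^1=1$. Let $G$ be $-1$ or $3$ with equal probability. For $x\ge0$ we have $P_1(x,\eta)=\min\{1,x/\eta\}$. Now $x^1\ge\eta$, and $x^{k+1}\ge\eta$ whenever the $k$-th gradient is $-1$. ∎

This contradicts Corollary 1 of Zhu and Niu (2018) for large $K$. Their descent lemma treats the inner product of the noise with the noisy proximal point as having mean zero. Noise floors of this kind are known for ProxSGD (Gao et al., 2024). We use the metric
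$$\mathcal G(x)=\sum_{j=1}^M\|P_j(x,1/L_j)\|^2,$$
which is that of Lei and Shanbhag (2020) up to a constant factor. It equals $\|\nabla f(x)\|^2$ when $h=0$. One may always take $L_j=L$, which gives the usual gradient mapping at step $1/L$.

### 4.2 Theoretical Results

Assumptions 1–5 are in force throughout.

**Theorem 1.** Let $V=\sup_x\sum_j\mathbb E\|G_j(x;\xi)-\nabla_jf(x)\|^2/(NB_j)$. If $K\ge T+\sum_jB_j$, then Algorithm 1 satisfies
$$\frac1K\sum_{k=1}^K\mathbb E\,\mathcal G(x^k)\le\frac{16\Delta\big(\sum_jB_jL_j+TL_*\big)}{K}+20V.$$

To tune the buffers, put $\beta_j=\sigma\sqrt{K/(N\Delta\Lambda)}$ under the total form of Assumption 3, and $\beta_j=\sigma_j\sqrt{K/(N\Delta L_j)}$ under the blockwise form. Define
$$\mathcal R_K=\nu\sqrt{\frac{\Delta}{NK}}+\frac{\Delta(\Lambda+TL_*)}{K}.$$

**Corollary 1.** Let $B_j=\max\{1,\lceil\beta_j\rceil\}$ and suppose that
$$K\ge T+\sum_jB_j.\tag{4}$$
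Then Algorithm 1 satisfies $\frac1K\sum_{k=1}^K\mathbb E\,\mathcal G(x^k)\le36\,\mathcal R_K$.

Since $B_j=O(\sqrt K)$, condition (4) holds for all large $K$ with $T\le K/2$.

**Theorem 2.** Suppose that the blockwise form of Assumption 3 holds, and that the delays are independent of the samples and block draws. With $K=RB$, Algorithm 2 satisfies
$$\frac1R\sum_{r=1}^R\mathbb E\,\mathcal G(z^r)\le\frac{600\Delta\big(B\Lambda+L\sqrt{MBT}+LT\big)}{K}+\frac{7\sigma^2}{NB}.$$

**Corollary 2.** In the setting of Theorem 2, let $\sigma>0$. For a budget $K$, let $B=\lceil\sigma\sqrt{K/(N\Delta\Lambda)}\rceil$ and $R=\lfloor K/B\rfloor$. If $B\le K$ and $T\le B\Lambda^2/(ML^2)$, then
$$\frac1R\sum_{r=1}^R\mathbb E\,\mathcal G(z^r)=O\Big(\sigma\sqrt{\frac{\Delta\Lambda}{NK}}+\frac{\Delta\Lambda}K\Big).$$

For the lower bounds, an *algorithm* is any randomized procedure that knows $h$ and all the constants, and receives $K$ minibatch averages as in (3). It chooses $j_k$ using all earlier answers. It chooses the point $\hat x^k\in\mathbb R^d$, feasible or not, using the first $k-T-1$ answers. This is the information available when all delays equal $T$. Finally, it uses all answers to output $\bar x\in\operatorname{dom}h$. Below, $c_0>0$ is an absolute constant, and the dimension may depend on the parameters.

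**Theorem 3.** Fix any constants in Assumptions 1–4, with either form of Assumption 3, and any $\Delta,N,K$ satisfying (4). For every algorithm there is an instance with these constants on which
$$\mathbb E\,\mathcal G(\bar x)\ge c_0\,\mathcal R_K.$$

**Theorem 4.** Let $B=\lfloor\sigma\sqrt{K/(N\Delta ML_*)}\rfloor$ and suppose $\log_2(4MK)\le B\le K/M$. For $\sigma>0$ and fixed $N$, this holds for all large $K$. Consider any algorithm whose indices $j_1,\dots,j_K$ are drawn independently and uniformly, independently of the samples. Even with $T=0$, there is an instance with block variances at most $\sigma^2L_j/\Lambda$ on which
$$\mathbb E\,\mathcal G(\bar x)\ge c_0\,\sigma\sqrt{\frac{\Delta ML_*}{NK}}.$$

**Remark 1 (Linear speedup w.r.t. the staleness).** In the range (4), Corollary 1 and Theorem 3 show that the optimal delay-free rate is achievable if and only if
$$T=O\Big(\frac{\Lambda+\nu\sqrt{K/(N\Delta)}}{L_*}\Big).$$
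If $T$ is proportional to the number of workers, this permits order $\sqrt K$ workers, compared with $K^{1/4}$ in (2).

**Remark 2 (The price of independent blocks).** Let $L_j=L/M$ for all $j$. For small $\epsilon$, Algorithm 2 reaches error $\epsilon$ with $O(\Delta L\sigma^2/\epsilon^2)$ samples, even with $N=1$. By Theorem 4, independent uniform selection with fixed $N$ needs $\Omega(M\Delta L\sigma^2/\epsilon^2)$ samples in the same metric. This applies to AsyB-ProxSGD with any step sizes, and to all its variants with momentum or server-side averaging.

**Remark 3 (Comparison with smooth problems).** Let $h=0$, $T=0$ and $L_j=L_{\max}$. A step $\eta\le1/L_{\max}$ on a uniformly random block decreases $f$ in expectation by at least $\frac{\eta}{2M}\|\nabla f\|^2-\frac{\eta^2L_{\max}\sigma^2}{2MN}$. This gives the leading term $\sigma\sqrt{\Delta\Lambda/(NK)}$. The gap in Theorem 4 is therefore due to $h$.

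## 5 Related Work

Ghadimi et al. (2016) analyze nonconvex ProxSGD with large minibatches. Davis and Drusvyatskiy (2019) handle constant minibatches through the Moreau envelope, and Gao et al. (2024) through momentum. With delays, Lian et al. (2015) obtain linear speedup for $T=O(\sqrt K)$ on smooth problems. Xu et al. (2022) obtain it for $T=O(K^{1/4})$ on composite problems with full gradients.

The closest upper bounds for block methods are those of Dang and Lan (2015) and Lei and Shanbhag (2020). The latter sample blocks in proportion to $L_j$ and use $O(\Delta\Lambda\sigma^2/\epsilon^2)$ samples when the $\sigma_j$ are equal. Their gradients are not delayed, and their minibatch size is of order $1/\epsilon$. The constant $\Lambda$ is thus known in the serial large-batch setting. We add the optimal delay term, the refinement $\sum_j\sigma_j\sqrt{L_j}$, the guarantee for immediate small-batch updates, and the lower bounds.

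Buffering fresh gradients and discarding stale ones is the idea of Tyurin and Richtárik (2023) and Attia et al. (2024), who also treat delay models more general than ours. Applied to a single-block method, it gives the delay term $T\Lambda$. Applied to a full-gradient method, it gives $TL$ but replaces $\Lambda$ by $ML$ elsewhere. Algorithm 1 obtains the better value in both places through Lemma 2, an expected separable overapproximation in the sense of Richtárik and Takáč (2016).

Consecutive stochastic steps on one block appear in Salgia et al. (2020) and Luo et al. (2024). Linearly decaying steps for last-iterate bounds are used by Zamani and Glineur (2025) and Liu and Zhou (2024). The potential in Lemma 5, a Moreau envelope whose parameter tracks the remaining step sum, appears in Condat and Richtárik (2026). We prove the version with biased gradients that delays require.

Our lower bounds build on the chain constructions of Carmon et al. (2020), the randomly revealing oracles of Arjevani et al. (2023), and the delay argument of Woodworth et al. (2018). The additional ingredient is to encode the secret sharing scheme of Shamir (1979) in the constraint set. A block then cannot advance until it has received many pushes.

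## 6 Concluding Remarks

We determined the minimax rate of partially asynchronous model parallel proximal optimization, and showed that independent uniform block selection cannot attain it in general. The study is theoretical, and our tuning uses the problem constants. The lower bounds use high-dimensional blocks and general unbiased estimators, which need not be gradients of sample losses. The delay range of Algorithm 2 has the optimal order in $K$, but we have not obtained the optimal dependence on $M$ and $L$ without buffering.

## References

- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.
- A. Attia, O. Gaash, T. Koren. Faster stochastic optimization with arbitrary delays via asynchronous mini-batching. arXiv:2408.07503, 2024.
- A. Beck. *First-Order Methods in Optimization*. SIAM, 2017.
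- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
- L. Condat, P. Richtárik. Exact last-iterate bounds and optimal stepsizes for proximal stochastic gradient descent. arXiv:2611.32428, 2026.
- C. Dang, G. Lan. Stochastic block mirror descent methods for nonsmooth and stochastic optimization. *SIAM J. Optim.*, 2015.
- D. Davis, D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. *SIAM J. Optim.*, 2019.
- Y. Gao, A. Rodomanov, S. Stich. Non-convex stochastic composite optimization with Polyak momentum. *ICML*, 2024.
- S. Ghadimi, G. Lan, H. Zhang. Mini-batch stochastic approximation methods for nonconvex stochastic composite optimization. *Math. Program.*, 2016.
- J. Lei, U. Shanbhag. Asynchronous variance-reduced block schemes for composite nonconvex stochastic optimization: block-specific steplengths and adapted batch-sizes. arXiv:1808.02543, version of 2020.
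- X. Lian, Y. Huang, Y. Li, J. Liu. Asynchronous parallel stochastic gradient for nonconvex optimization. *NeurIPS*, 2015.
- Z. Liu, Z. Zhou. Revisiting the last-iterate convergence of stochastic gradient methods. *ICLR*, 2024.
- Q. Luo, H. Yu, X. Li. BAdam: a memory efficient full parameter optimization method for large language models. *NeurIPS*, 2024.
- P. Richtárik, M. Takáč. Parallel coordinate descent methods for big data optimization. *Math. Program.*, 2016.
- S. Salgia, Q. Zhao, S. Vakili. Stochastic coordinate minimization with progressive precision for stochastic convex optimization. arXiv:2003.05482, 2020.
- A. Shamir. How to share a secret. *Commun. ACM*, 1979.
- A. Tyurin, P. Richtárik. Optimal time complexities of parallel stochastic optimization methods under a fixed computation model. *NeurIPS*, 2023.
- B. Woodworth, J. Wang, A. Smith, B. McMahan, N. Srebro. Graph oracle models, lower bounds, and gaps for parallel stochastic optimization. *NeurIPS*, 2018.
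- Y. Xu, Y. Xu, Y. Yan, J. Chen. Distributed stochastic inertial-accelerated methods with delayed derivatives for nonconvex problems. *SIAM J. Imaging Sci.*, 2022.
- M. Zamani, F. Glineur. Exact convergence rate of the last iterate in subgradient methods. *SIAM J. Optim.*, 2025.
- R. Zhu, D. Niu. A model parallel proximal stochastic gradient algorithm for partially asynchronous systems. arXiv:1810.09270, 2018.

## Appendix A. Auxiliary Lemmas

In this appendix $\varphi$ is proper, closed and convex.

**Lemma 1** (Beck, 2017, Theorems 6.39, 6.42 and 10.9).

(a) $y=\operatorname{prox}_{\eta\varphi}(w)$ if and only if $(w-y)/\eta\in\partial\varphi(y)$.

(b) $\operatorname{prox}_{\eta\varphi}$ is nonexpansive.

(c) $\|P_j(x,\eta)\|$ is nonincreasing in $\eta$.

**Lemma 2.** If $X=(X_1,\dots,X_M)$ has independent square-integrable blocks, then
$$\mathbb Ef(z+X)\le f(z)+\langle\nabla f(z),\mathbb EX\rangle+\frac L2\|\mathbb EX\|^2+\sum_j\frac{L_j}2\mathbb E\|X_j\|^2.$$

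*Proof.* Start at $z+\mathbb EX$ and add the centered blocks $X_j-\mathbb EX_j$ one at a time. Each is independent of the point to which it is added. By block smoothness, it raises the expectation of $f$ by at most $\frac{L_j}2\mathbb E\|X_j-\mathbb EX_j\|^2\le\frac{L_j}2\mathbb E\|X_j\|^2$. Bound $f(z+\mathbb EX)$ by $L$-smoothness. ∎

Write $\varphi_\Gamma(y)=\min_u\{\varphi(u)+\|u-y\|^2/(2\Gamma)\}$ for $\Gamma>0$, and $\varphi_0=\varphi$.

**Lemma 3.** Let $0<\eta\le\Gamma$, $\lambda=\eta/\Gamma$ and $y=\operatorname{prox}_{\eta\varphi}(w)$. For every $u\in\operatorname{dom}\varphi$,
$$\varphi_{\Gamma-\eta}(y)\le\varphi(u)+\frac{1-\lambda/2}{2\Gamma}\|w-u\|^2.$$

*Proof.* By Lemma 1(a), $\varphi(y)-\varphi(u)\le\langle w-y,y-u\rangle/\eta$. Test the envelope at $(1-\lambda)u+\lambda y$, which is $y$ when $\lambda=1$. Convexity gives
$$\begin{aligned}\varphi_{\Gamma-\eta}(y)-\varphi(u)&\le\frac{2\langle w-y,y-u\rangle+(1-\lambda)\|y-u\|^2}{2\Gamma}\\&=\frac{\|w-u\|^2-\|w-y\|^2-\lambda\|y-u\|^2}{2\Gamma}.\end{aligned}$$
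Finally, $\|w-y\|^2+\lambda\|y-u\|^2\ge\frac\lambda2\|w-u\|^2$. ∎

## Appendix B. Convergence Analysis for Algorithms 1 and 2

All iterates have finite second moments, by induction from Lemma 1(b) and Assumptions 1 and 3.

### B.1 Milestone Lemmas

**Lemma 4 (Descent in a stage).** If a stage of Algorithm 1 takes $z$ to $z^+$, then conditionally on the past,
$$\mathcal G(z)\le16L\big(\Psi(z)-\mathbb E\Psi(z^+)\big)+10V.$$

For Algorithm 2 we condition on the delays and treat them as deterministic. Its parameters satisfy
$$p_j\gamma_j=\alpha,\quad\frac1{p_j}\le2M,\quad L_j\gamma_j\le2\Lambda\alpha\le\frac1{100},\quad\sum_t\theta_t=1,\quad\theta_t\le\frac2B.\tag{5}$$
Run $r$ starts at iteration $k_r=(r-1)B+1$. Let $\mathcal H_r$ be the history before $J_r$ is drawn, and let $\mathbb E_{r,j}$ be expectation given $\mathcal H_r$ and $J_r=j$. On this event let $y_t=x_j^{k_r+t}$ and $e_t=\nabla_jf(\hat x^{k_r+t})-\nabla_jf(z^r)$. Define
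$$P_{r,j}=P_j(z^r,\gamma_j),\qquad E_{r,j}=\sum_{t=0}^{B-1}\theta_t\,\mathbb E_{r,j}\|e_t\|^2,\qquad Y_{r,j}=\|P_{r,j}\|^2+E_{r,j}+\frac{\sigma_j^2}{NB}.$$
Let $\mathcal P,\mathcal E,\mathcal Y$ be the sums over all $r$ and $j$ of the expectations of $\|P_{r,j}\|^2$, $E_{r,j}$ and $Y_{r,j}$, respectively.

**Lemma 5 (Descent in a run).** For $0\le t,t'\le B$,
$$\mathbb E_{r,j}\|y_t-y_{t'}\|^2\le28\gamma_j^2Y_{r,j}.\tag{6}$$
Moreover,
$$\mathbb E_{r,j}\Psi(z^{r+1})-\Psi(z^r)\le\gamma_j\Big(-\frac12\|P_{r,j}\|^2+E_{r,j}+\frac{2\sigma_j^2}{NB}+14L_j\gamma_jY_{r,j}\Big).\tag{7}$$

**Lemma 6 (Gradient error).** $\mathcal E\le672\,\alpha^2A^2\,\mathcal Y\le0.02\,\mathcal Y$.

### B.2 Proof of Theorem 1

Let stage $s$ start at the point $z^s$ and use $\kappa_s$ iterations. The variable $\kappa_s$ is independent of the past. Since $\Pr(\mathcal S\ne\emptyset)\le\min\{1,\Lambda/L\}$, its mean $\bar\kappa>0$ satisfies
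$$L\bar\kappa\le\sum_jB_jL_j+TL_*.$$
Let $I_s$ be the indicator of $\kappa_1+\dots+\kappa_{s-1}<K$, which is known before stage $s$. Every stage uses at most $K$ iterations, so $\bar\kappa\,\mathbb E\sum_sI_s=\mathbb E\sum_sI_s\kappa_s\le2K$.

Multiply Lemma 4 by $I_s$, take expectations and sum. Since $I_s$ is nonincreasing in $s$, every partial sum of the objective differences telescopes to at most $\Delta$. Hence
$$\mathbb E\sum_sI_s\mathcal G(z^s)\le16L\Delta+\frac{20VK}{\bar\kappa}.$$
All iterates in stage $s$ equal $z^s$, and therefore
$$\sum_{k=1}^K\mathbb E\,\mathcal G(x^k)\le\mathbb E\sum_sI_s\kappa_s\mathcal G(z^s)=\bar\kappa\,\mathbb E\sum_sI_s\mathcal G(z^s)\le16\Delta L\bar\kappa+20VK.\qquad∎$$

### B.3 Proof of Theorem 2

Put $v=\sigma^2/(NB)$, so that $\mathcal Y=\mathcal P+\mathcal E+Rv$. Lemma 6 gives $\mathcal Y\le(\mathcal P+Rv)/0.98$. Average (7) with weights $p_j$, sum over $r$, and use (5):
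$$\frac{\mathcal P}2\le\frac\Delta\alpha+2Rv+\mathcal E+0.14\,\mathcal Y\le\frac\Delta\alpha+2Rv+\frac{\mathcal P+Rv}6.$$
Thus $\mathcal P/R\le600\Delta A/R+7v$. Since $\gamma_j\le1/L_j$, Lemma 1(c) gives $\sum_r\mathbb E\,\mathcal G(z^r)\le\mathcal P$. Substitute $R=K/B$. ∎

### B.4 Proof of Corollaries 1 and 2

Under either form of Assumption 3,
$$\sum_j\beta_jL_j=\nu\sqrt{\frac K{N\Delta}}.\tag{8}$$
In Corollary 1 we have $\beta_j\le B_j\le1+\beta_j$, so $V\le\nu\sqrt{\Delta/(NK)}$. Theorem 1 and (8) now give the claim.

In Corollary 2, the condition on $T$ and the inequality $\Lambda\le ML$ imply $L\sqrt{MBT}\le B\Lambda$ and $LT\le B\Lambda$. Apply Theorem 2 with $RB\ge K/2$ iterations and substitute $B$. ∎

### B.5 Proof of Milestone Lemmas

*Proof of Lemma 4.* After the $T$ discarded pushes, every read equals $z$. We may therefore generate $\bar G_j$ for every $j$, independently of each other and of $\mathcal S$. Put $\delta_j=\bar G_j-\nabla_jf(z)$, so that $\sum_j\mathbb E\|\delta_j\|^2\le V$. Let $u_j$ be the displacement of block $j$ if it is selected, and let $\pi_j=L_j/L$.

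Apply Lemma 2 to $X_j=\mathbf 1\{j\in\mathcal S\}u_j$. Since $L\|\mathbb EX_j\|^2\le\pi_jL_j\mathbb E\|u_j\|^2$,
$$\mathbb E\Psi(z^+)-\Psi(z)\le\sum_j\pi_j\,\mathbb E\big[\langle\nabla_jf(z),u_j\rangle+h_j(z_j+u_j)-h_j(z_j)+L_j\|u_j\|^2\big].$$
By Lemma 1(a), $\langle\bar G_j,u_j\rangle+h_j(z_j+u_j)-h_j(z_j)\le-2L_j\|u_j\|^2$. So the bracket is at most
$$-L_j\|u_j\|^2-\langle\delta_j,u_j\rangle\le-\frac{L_j}2\|u_j\|^2+\frac{\|\delta_j\|^2}{2L_j}.$$
By Lemma 1(c) and (b),
$$\|P_j(z,1/L_j)\|^2\le\|P_j(z,1/(2L_j))\|^2\le8L_j^2\|u_j\|^2+2\|\delta_j\|^2.$$
The bracket is thus at most $\big(10\|\delta_j\|^2-\|P_j(z,1/L_j)\|^2\big)/(16L_j)$. Multiply by $\pi_j$ and sum. ∎

*Proof of Lemma 5.* Drop the indices $r,j$ from $\mathbb E_{r,j},P_{r,j},E_{r,j},Y_{r,j},\gamma_j$. Put $s^2=\sigma_j^2/N$ and $\varphi=h_j+\langle\nabla_jf(z^r),\cdot\rangle$. The run reads
$$y_{t+1}=\operatorname{prox}_{\eta_t\varphi}\big(y_t-\eta_t(e_t+\delta_t)\big).$$
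Here $e_t$ is known before the samples of step $t$, and $\delta_t$ has conditional mean zero and conditional second moment at most $s^2$.

Let $u=\operatorname{prox}_{\gamma\varphi}(y_0)=y_0-\gamma P$. Then $P\in\partial\varphi(u)$, so $u=\operatorname{prox}_{\eta_t\varphi}(u+\eta_tP)$. With $a_t^2=\mathbb E\|y_t-u\|^2$, nonexpansiveness gives
$$a_{t+1}^2\le\Big(a_t+\eta_t\|P\|+\eta_t\sqrt{\mathbb E\|e_t\|^2}\Big)^2+\eta_t^2s^2.$$
Use $\sqrt{(a+b)^2+c^2}\le a+\sqrt{b^2+c^2}$ for $a\ge0$ inductively, and then (5):
$$a_t\le a_0+\sum_{i<t}\eta_i\Big(\|P\|+\sqrt{\mathbb E\|e_i\|^2}\Big)+s\Big(\sum_{i<t}\eta_i^2\Big)^{1/2}\le\gamma\Big(2\|P\|+\sqrt E+s\sqrt{2/B}\Big).$$
Cauchy–Schwarz gives $a_t^2\le7\gamma^2Y$, which implies (6).

Next let $\Gamma_t=\sum_{i=t}^{B-1}\eta_i$, so that $\Gamma_0=\gamma$ and $\Gamma_B=0$. Apply Lemma 3 with $\lambda=\eta_t/\Gamma_t$ at the point $u_t=\operatorname{prox}_{\Gamma_t\varphi}(y_t)$. Writing $\mathbb E_t$ for expectation over $\delta_t$,
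$$\begin{aligned}\mathbb E_t\,\varphi_{\Gamma_{t+1}}(y_{t+1})&\le\varphi(u_t)+\frac{(1-\lambda/2)\|y_t-u_t-\eta_te_t\|^2+\eta_t^2s^2}{2\Gamma_t}\\&\le\varphi_{\Gamma_t}(y_t)+\eta_t\|e_t\|^2+\frac{\eta_t^2s^2}{2\Gamma_t}.\end{aligned}$$
The second step uses $(1-\lambda/2)\|a-b\|^2\le\|a\|^2+(2/\lambda)\|b\|^2$.

We have $\Gamma_t=\gamma\frac{(B-t)(B-t+1)}{B(B+1)}$, so $\eta_t^2/(2\Gamma_t)\le2\gamma/B^2$. Also, $P\in\partial\varphi(u)$ gives $\varphi_\gamma(y_0)=\varphi(u)+\frac\gamma2\|P\|^2\le\varphi(y_0)-\frac\gamma2\|P\|^2$. Summing over $t$,
$$\mathbb E\varphi(y_B)-\varphi(y_0)\le\gamma\Big(-\frac12\|P\|^2+E+\frac{2s^2}B\Big).$$
Block smoothness gives $\Psi(z^{r+1})-\Psi(z^r)\le\varphi(y_B)-\varphi(y_0)+\frac{L_j}2\|y_B-y_0\|^2$. Together with (6), this proves (7). ∎

*Proof of Lemma 6.* For $k=k_r+t$, define $\tilde x^k$ by $\tilde x_i^k=x_i^{\min\{k-d_{k,i},\,k_r\}}$. This point is $\mathcal H_r$-measurable, and it equals $z^r$ if $t\ge T$. Given $J_r=j$, the points $\hat x^k$ and $\tilde x^k$ differ only in block $j$. The difference is $y_{t'}-y_0$, where $t'=\max\{t-d_{k,j},0\}$. By (5) and (6),
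$$\mathbb E_{r,j}\|e_t\|^2\le224\Lambda^2\alpha^2Y_{r,j}+2\|\nabla_jf(\tilde x^k)-\nabla_jf(z^r)\|^2.$$
Since $\tilde x^k$ does not depend on $j$, summation gives
$$\mathcal E\le224\Lambda^2\alpha^2\mathcal Y+2L^2\sum_r\sum_{t<\min\{T,B\}}\theta_t\,\mathbb E\|\tilde x^{k_r+t}-z^r\|^2.\tag{9}$$

Fix $k$ and let $\tau=\lceil T/B\rceil$. Write $z^r-\tilde x^k=\sum_{r'}D_{r'}$, where $\max\{1,r-\tau\}\le r'<r$ and $D_{r'}$ is the part of the movement in run $r'$ that the read misses. Given $J_{r'}=j$, the vector $D_{r'}$ is supported on block $j$. There it equals $y_B-y_{t''}$ for that run, with a deterministic $t''$. Put $\mathcal Y_{r'}=\sum_j\mathbb EY_{r',j}$. By (5) and (6),
$$\mathbb E\|D_{r'}\|^2\le28\sum_jp_j\gamma_j^2\,\mathbb EY_{r',j}\le56M\alpha^2\mathcal Y_{r'},$$
$$\mathbb E\big\|\mathbb E[D_{r'}\mid\mathcal H_{r'}]\big\|^2\le28\sum_jp_j^2\gamma_j^2\,\mathbb EY_{r',j}=28\alpha^2\mathcal Y_{r'}.$$
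The centered vectors $D_{r'}-\mathbb E[D_{r'}\mid\mathcal H_{r'}]$ are martingale differences. Treating them and the conditional means separately gives
$$\mathbb E\|\tilde x^k-z^r\|^2\le\alpha^2(112M+56\tau)\sum_{r'}\mathcal Y_{r'}.$$

Let $b=T/B$. The weights in the inner sum of (9) total at most $\min\{1,2b\}$, and each $r'$ occurs for at most $\tau$ values of $r$. Moreover, $\tau\min\{1,2b\}\le2b$ and $\tau\le b+M$. Therefore
$$\mathcal E\le\alpha^2\big(224\Lambda^2+672L^2Mb+224L^2b^2\big)\mathcal Y\le672\alpha^2A^2\mathcal Y.\qquad∎$$

## Appendix C. Lower Bounds

### C.1 The Hard Instances

**Secrets and cells.** Let $m\ge2$ be even and let $Q>m$ be prime. Let $\mathcal W$ be the set of polynomials over $\mathbb F_Q$ of degree at most $m/2$. Writing $\mathbf e$ for standard basis vectors, put
$$v(w)=m^{-1/2}\sum_{l=1}^m\mathbf e_{l,w(l)}\in\mathbb R^{mQ},\qquad w\in\mathcal W.$$
Then $\|v(w)\|=1$. Distinct polynomials agree in at most $m/2$ places, so $0\le\langle v(w),v(w')\rangle\le1/2$ for $w\ne w'$.

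A *cell* is a variable $(a,b)\in\mathbb R^{mQ}\times\mathbb R^{\mathcal W}$. Define
$$\mathcal C=\operatorname{conv}\big(\{0\}\cup\{(v(w),\mathbf e_w):w\in\mathcal W\}\big).$$
This set lies in the ball of radius $\sqrt2$ and has diameter at most $2$. On $\mathcal C$, the coordinate $b_w$ is the weight of the vertex indexed by $w$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,3]$ and to $0$ on $[4,\infty)$. Let $\rho(y)=\chi(\|y\|^2)y$. Then $\|\rho\|\le2$, and $\rho$ is the identity near $\mathcal C$. Its first two derivatives have operator norms bounded independently of the dimension. Also fix a smooth $\omega:\mathbb R\to\mathbb R$ with $\omega=0$ on $(-\infty,1/4]$, $0\le\omega'\le1$, and $\omega'=1$ on $[1/2,\infty)$.

**Chains.** A chain has a set $\mathcal J$ of blocks and $n$ links. Block $j\in\mathcal J$ consists of cells $y_{1j},\dots,y_{nj}$, and cell $(i,j)$ has a secret $w_{ij}\in\mathcal W$. Put $U_0=1/2$ and
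$$S_i=\sum_{j\in\mathcal J}\langle(v(w_{ij}),0),\rho(y_{ij})\rangle,\qquad U_i=\sum_{j\in\mathcal J}\langle(0,\mathbf e_{w_{ij}}),\rho(y_{ij})\rangle,\qquad Z_i=S_i+U_{i-1}.$$
With $\iota_{\mathcal C}$ the convex indicator of $\mathcal C$, define
$$\Phi(y)=\sum_{i=1}^n\big[-\omega(Z_i)+2\omega(U_i-\tfrac14)\big],\qquad H(y)=\sum_{i,j}\big[\iota_{\mathcal C}(y_{ij})+\tfrac12\langle\mathbf 1,b_{ij}\rangle\big].$$
The function $H$ is convex, block separable, and does not depend on the secrets.

**Estimator.** A chain has an integer parameter $B\ge1$. If $B=1$, its estimator is $\tilde G=\nabla\Phi$.

If $B\ge2$, let $q=1/(4NB)$. A sample consists of independent variables $\zeta_i\sim\mathrm{Unif}(0,1)$ and $\mu_{il}\sim\mathrm{Bernoulli}(q)$, for $i\le n$ and $l\le m$. Let $\tilde Z_i$ be $Z_i$ with each $v(w_{ij})$ replaced by $m^{-1/2}\sum_l(\mu_{il}/q)\,\mathbf e_{l,w_{ij}(l)}$. Let $I$ be the largest $i$ with $\zeta_i<\omega'(Z_i)$, or $0$ if there is none. Set
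$$\tilde G=-\sum_{1\le i<I}\omega'(Z_i)\nabla Z_i-\mathbf 1\{I\ge1\}\nabla\tilde Z_I+2\sum_{i=1}^n\omega'(U_i-\tfrac14)\nabla U_i.$$

**Scaling.** Given $c>0$ and $0<\ell_j\le L_j$, put $y_j=s_jx_j$ with $s_j^2=\ell_j/(C_0c)$, where $C_0\ge1$ is a large absolute constant. The chain contributes $c\Phi$ to $f$ and $cH$ to $h$, and its estimator is $G_j=cs_j\tilde G_j$. An instance is a sum of chains whose block sets partition $\{1,\dots,M\}$, with $x^1=0$.

**Phases.** Each chain starts in phase $1$. A phase ends, and the next one begins, as soon as one block of the chain has been queried $B$ times during that phase. The chain is *finished* when phase $n$ ends.

### C.2 Milestone Lemmas

**Lemma 7 (Properties of a chain).** For a suitable $C_0$, and $c_1=1/(100C_0)$, every scaled chain satisfies the following.

(a) Its block smoothness constants are at most $\ell_j$, and its global constant is at most $\sum_{j\in\mathcal J}\ell_j$.

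(b) Its initial gap is at most $2nc$.

(c) Its estimator is unbiased. The variance in block $j$ is zero if $B=1$, and at most $4NBc\ell_j$ otherwise.

(d) If $x\in\operatorname{dom}h$ and $U_n\le1/2$, then $\|P_j(x,1/L_j)\|^2\ge c_1c\ell_j$ for every $j\in\mathcal J$.

**Lemma 8 (Progress).** Draw all secrets independently and uniformly. There are $m,Q$, depending only on $K$, $N$ and the total number $\bar n$ of secrets, such that the following hold for every algorithm.

(a) With probability at least $3/4$, the output has $U_n\le1/2$ in every unfinished chain.

(b) For a single chain with the exact estimator and $n>\lceil K/(T+1)\rceil$, the output has $U_n\le1/2$ with probability at least $3/4$.

In the next two proofs the secrets are random. A bound averaged over the secrets also holds for some fixed choice of them.

### C.3 Proof of Theorem 3

It suffices to treat the blockwise form. The total form follows by taking $\sigma_j^2=\sigma^2L_j/\Lambda$, which gives the same $\nu$ and $\beta_j$.

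*The delay-free terms.* Let $B_j'=\max\{1,\lfloor\beta_j\rfloor\}\ge(1+\beta_j)/3$ and $W=\sum_jB_j'L_j$. Give block $j$ its own chain, with
$$B=B_j',\qquad\ell_j=L_j,\qquad n=n_j:=\lceil2KL_j/W\rceil,\qquad c=\frac{\Delta B_j'}{6K}.$$
The function $f$ is block separable, so its global constant is at most $\max_jL_j\le L$. By (4), the initial gap is at most $\frac{\Delta}{3K}(2K+\sum_jB_j')\le\Delta$. If $B_j'\ge2$, the variance in block $j$ is at most $\frac23N\beta_j^2\Delta L_j/K\le\sigma_j^2$. Otherwise it is zero.

Finishing chain $j$ takes $n_jB_j'\ge2KB_j'L_j/W$ queries. So the sum of $B_j'L_j$ over finished chains is at most $W/2$. By Lemmas 7(d) and 8(a), and by (8),
$$\mathbb E\,\mathcal G(\bar x)\ge\frac34\cdot\frac{c_1\Delta W}{12K}\ge\frac{c_1}{48}\Big(\frac{\Delta\Lambda}K+\nu\sqrt{\frac\Delta{NK}}\Big).$$

*The delay term.* Use one chain on all blocks, with
$$B=1,\qquad\ell_j=\frac{L_jL_*}\Lambda,\qquad n=\Big\lceil\frac K{T+1}\Big\rceil+1\le\frac{3K}{T+1},\qquad c=\frac\Delta{2n}.$$
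This instance is admissible by Lemma 7. Lemmas 7(d) and 8(b) give
$$\mathbb E\,\mathcal G(\bar x)\ge\frac34c_1cL_*\ge\frac{c_1}8\cdot\frac{\Delta(T+1)L_*}K.$$
The larger of the two bounds is at least $c_1\mathcal R_K/96$. ∎

### C.4 Proof of Theorem 4

Use one chain on all blocks, with the given $B$ and
$$\ell_j=\frac{L_jL_*}\Lambda,\qquad n=\Big\lceil\frac{6K}{MB}\Big\rceil\le\frac{7K}{MB},\qquad c=\frac{\Delta MB}{14K}.$$
By Lemma 7, the smoothness constants are admissible and the initial gap is at most $\Delta$. The variance in block $j$ is at most $4NBc\ell_j\le\frac27\sigma^2L_j/\Lambda$.

Let $D=\lfloor MB/6\rfloor$. The probability that a given block occurs at least $B$ times in a given window of at most $D$ iterations is at most
$$\binom DBM^{-B}\le\Big(\frac{eD}{MB}\Big)^B\le2^{-B}.$$
Take a union bound over the $M$ blocks and $K$ starting times. With probability at least $3/4$, no such window exists. Then every completed phase lasts more than $MB/6$ iterations, so the chain is unfinished.

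By Lemma 8(a), the output therefore has $U_n\le1/2$ with probability at least $1/2$. Lemma 7(d) and $B\ge\frac12\sigma\sqrt{K/(N\Delta ML_*)}$ give
$$\mathbb E\,\mathcal G(\bar x)\ge\frac{c_1cL_*}2\ge\frac{c_1}{56}\,\sigma\sqrt{\frac{\Delta ML_*}{NK}}.\qquad∎$$

### C.5 Proof of Milestone Lemmas

*Proof of Lemma 7.* The letter $C$ denotes absolute constants.

(a) For a direction $u$, let $r_i=\sum_j\|u_{ij}\|$ and $r_0=0$. The first derivatives of $Z_i$ and $U_i$ along $u$ are bounded by $C(r_i+r_{i-1})$, and the second derivatives by $C(r_i^2+r_{i-1}^2)$. Since $\omega'$ and $\omega''$ are bounded, Minkowski's inequality gives
$$|u^\top\nabla^2\Phi\,u|\le C\sum_ir_i^2\le C\Big(\sum_j\|u_j\|\Big)^2.$$
For $C_0\ge C$, the Hessian form after scaling is bounded by $\big(\sum_j\sqrt{\ell_j}\|u_j\|\big)^2$. Restricting $u$ to one block gives the first claim, and Cauchy–Schwarz gives the second.

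(b) On $\operatorname{dom}H$ we have $S_i,U_i\ge0$. The inner product bound on the vectors $v(w)$ gives $S_i\le\frac12U_i+\frac12\sum_j\langle\mathbf 1,b_{ij}\rangle$. Also $\omega(z)\le z$ for $z\ge0$, and $\omega(z)\ge z-\frac12$ for all $z$. Hence
$$\Phi+H\ge\sum_{i=1}^n\Big(-\frac{U_i}2-U_{i-1}+2U_i-\frac32\Big)\ge-\frac12-\frac{3n}2\ge-2n.$$
At the origin, $\Phi+H=-\omega(1/2)\le0$.

(c) Let $B\ge2$. We have
$$\tilde G-\nabla\Phi=\sum_{i=1}^n\mathbf 1\{I\le i\}\Big(\omega'(Z_i)\nabla Z_i-\mathbf 1\{\zeta_i<\omega'(Z_i)\}\nabla\tilde Z_i\Big).$$
The event $\{I\le i\}$ depends only on $\zeta_{i+1},\dots,\zeta_n$, and $\mathbb E\nabla\tilde Z_i=\nabla Z_i$. Taken in decreasing order of $i$, the summands are thus martingale differences. This proves unbiasedness. Since $\mathbb E\|\nabla_j\tilde Z_i\|^2\le C/q$, the variance in block $j$ is at most
$$\sum_i\Pr(I\le i)\,\omega'(Z_i)\,\frac Cq=\frac Cq\sum_{i\ge1}\Pr(I=i)\le\frac Cq.$$
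Scaling multiplies this by $c^2s_j^2=c\ell_j/C_0$, and we take $C_0\ge C$.

(d) Let $i\ge1$ be the first index with $U_i\le1/2$. Then $Z_i\ge U_{i-1}\ge1/2$, so $\omega'(Z_i)=1$ and $\omega'(U_i-\frac14)=0$. Fix $j$, and write $w=w_{ij}$ and $y^*=(v(w),\mathbf e_w)$. In cell $(i,j)$, the gradient of $\Phi$ plus the linear part of $H$ is
$$g=\big(-v(w),\ \tfrac12\mathbf 1-\kappa\,\mathbf e_w\big),$$
where $\kappa=\omega'(Z_{i+1})\ge0$, or $\kappa=0$ if $i=n$. Thus $\langle g,y^*\rangle\le-1/2$, while $\langle g,\cdot\rangle\ge0$ at every other vertex of $\mathcal C$.

A proximal gradient step of size $1/L_j$ in $x_j$ is a step of size $\lambda=cs_j^2/L_j\le1$ in $y_j$. It sends the cell to the projection $y^+=(a^+,b^+)$ of $y_{ij}-\lambda g$ onto $\mathcal C$. Let $p=(y_{ij}-y^+)/\lambda$. The vertex values above, the projection inequality and the diameter bound give
$$\tfrac12(1-b_w^+)\le\langle g,y^+-y^*\rangle\le\langle p,y^+-y^*\rangle\le2\|p\|.$$
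Since $b_w^+\le U_i+\lambda\|p\|\le\frac12+\|p\|$, we get $\|p\|\ge1/10$. The component of $P_j(x,1/L_j)$ in this cell is $cs_jp$, whose squared norm is at least $c_1c\ell_j$. ∎

*Proof of Lemma 8.* Condition on the algorithm's random seed, including any random block order.

(a) Call a secret $w_{ij}$ *open* once phase $i$ of its chain has ended, and *closed* before that. Call position $l$ of a closed secret $w_{ij}$ *exposed* once $\mu_{il}=1$ has occurred in a sample of a query to block $j$ during phase $i$. Chains with $B=1$ have no exposed positions.

*An ideal run.* In phase $i$ of a chain, modify its answers as follows.

- Replace $\omega'(Z_{i'})$ by $0$ for $i'>i$.
- Replace $\omega'(U_{i'}-\frac14)$ by $0$ for $i'\ge i$.
- If $B\ge2$, evaluate $\omega'(Z_i)$ after omitting from $S_i$ the positions not exposed before this query.

Finished chains answer as usual. A modified answer depends only on the query, its samples, and the secrets open and values exposed after that query. For $B=1$ this holds because the query ends phase $i$. For $B\ge2$, link $i$ enters only through the modified $\omega'(Z_i)$ and through $\nabla_j\tilde Z_i$, and the latter uses only positions with $\mu_{il}=1$.

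Run the algorithm with these answers. Let $\mathcal F_k$ be generated by the samples, open secrets and exposed values after $k$ queries. The next query is $\mathcal F_k$-measurable. The choice of what is disclosed next depends only on $\mathcal F_k$ and fresh samples. By induction, given $\mathcal F_k$, the closed secrets are independent and uniform subject to their exposed values.

A closed secret is exposed through at most $NB$ fresh masks. Its number of exposed positions is therefore stochastically dominated by $\mathrm{Binomial}(m,1/4)$. By Hoeffding's inequality, the probability that some closed secret ever has more than $m/2$ exposed positions is at most $\bar ne^{-m/8}$.

*The hidden mass is small.* For a query point or the output, and a closed secret $w=w_{ij}$, write $(a,b)=\rho(y_{ij})$ and consider
$$|b_w|+m^{-1/2}\sum_{l\text{ unexposed}}|a_{l,w(l)}|.\tag{10}$$
The *hidden mass* of the point is the sum of (10) over all closed secrets.

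Any $m/2+1$ values of a uniform element of $\mathcal W$ are independent and uniform. So if at most $m/2$ positions are exposed, each unexposed value is conditionally uniform on $\mathbb F_Q$, and each polynomial has conditional probability at most $1/Q$. Since $\|(a,b)\|\le2$, Cauchy–Schwarz bounds the conditional expectation of (10) by
$$\frac{\|b\|}{\sqrt Q}+\frac1{\sqrt{mQ}}\sum_l\|a_{l,\cdot}\|\le\frac4{\sqrt Q}.$$
Fix $0<\vartheta\le1/4$. By Markov's inequality, all $K$ query points and the output have hidden mass at most $\vartheta$, except with probability at most $\bar ne^{-m/8}+4(K+1)\bar n/(\vartheta\sqrt Q)$.

*Comparison with the true run.* Consider a query in phase $i$ with hidden mass at most $\vartheta$. Then $Z_{i'}\le\vartheta$ for $i'>i$, and $U_{i'}\le\vartheta$ for $i'\ge i$. So the first two modifications change nothing. The third changes $Z_i$ by at most $\vartheta$, and it affects a sample's answer only through the test $\zeta_i<\omega'(Z_i)$. The true and modified answers thus differ with conditional probability at most $N\|\omega''\|_\infty\vartheta$.

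Hence the two runs coincide, and the output has hidden mass at most $\vartheta$, except with probability at most
$$\bar ne^{-m/8}+\frac{4(K+1)\bar n}{\vartheta\sqrt Q}+KN\|\omega''\|_\infty\vartheta.$$
Choose $\vartheta$, then $m$, then $Q$, to make this at most $1/4$. In an unfinished chain the secrets of link $n$ are closed, so $U_n\le\vartheta$.

(b) Redefine phase $i$ to consist of iterations $(i-1)(T+1)+1,\dots,i(T+1)$, and end the last phase at iteration $K$. Use the first two modifications only. By induction, the modified answers through phase $i$ depend only on the secrets of links $1,\dots,i$.

A query point in phase $i$ uses only answers from earlier phases, so it is independent of the closed secrets. The same holds for the output, and link $n$ is still closed at that time. The hidden mass estimate and the comparison with the true run therefore apply with no exposed positions. ∎
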